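# The Worst-Case Order of Gallager's Exponent for Finite-Alphabet Channels with Stationary States Known at the Receiver

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Qiu proved that Gallager's bound achieves the capacity of every general channel. However, when the information spectrum has a tail exponent quadratic in the gap $\delta$ to capacity, their estimate is only cubic in $\delta$. We determine how much of this loss is unavoidable for finite-alphabet channels whose state is stationary, independent of the input and known at the receiver. The answer is given by an index $\kappa\in\{0,\frac12,1\}$, computed from the transition probabilities and the marginal law of the state. If the reliability function has order $\delta^\beta$ with $\beta\ge2$, then Gallager's exponent, optimized over all $n$-letter inputs, is at least a constant times $\delta^{\beta+\kappa}$. Whenever $\kappa>0$, some ergodic state process with the given marginal makes this order exact. For $\kappa=1$, exactness holds along a subsequence of block lengths, or up to a factor $\ln^2(1/\delta)$ at all large block lengths. For a quadratic reliability function, the worst-case order is therefore $2$, $5/2$ or $3$.

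## I. Introduction

Gallager's random coding bound of 1965 [1] gives the exact error exponent of a discrete memoryless channel above the critical rate [2]. If the dispersion is positive, this exponent has order $\delta^2$ at rate $C-\delta$ (see [3]). Yang and Qiu [4] showed that the same bound achieves the capacity of an arbitrary channel. Their idea is to choose Gallager's parameter $\rho$ proportional to the tail exponent of the information spectrum. A tail exponent of order $\delta^2$ then leads to
$$\rho=\Theta(\delta^2),\qquad \text{exponent}=\Omega(\rho\delta)=\Omega(\delta^3).$$
They concluded that the bound remains very tight for general channels, and suggested that their estimates could be strengthened.

We ask whether the lost factor $\delta$ is due to their estimate or to the bound itself. We answer this question for finite-alphabet fading channels, in which a stationary state, independent of the input and observed by the receiver, selects the transition matrix at each time. Fix the matrices and the marginal law of the state, and suppose that the reliability function is quadratic. Then exactly one of three things happens in the worst case over state processes. Either the order $3$ can be improved to $2$, or it can be improved to $5/2$ and no further, or it cannot be improved. A rank condition tells the cases apart.

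Earlier work on channels with a general state sequence treats capacity and second-order rates, with the state known at both ends [5]. Two ingredients of our examples also have precedents. Rare long blocks can make the Rényi entropy rate of an ergodic process discontinuous at order one [6]. A single $\rho$ and a single input distribution can lose exponent in joint source-channel coding [7]. We know of no earlier determination of the loss near capacity for the channels considered here, and of no earlier appearance of the order $5/2$ in this problem.

## II. Definitions and Notations

Let $\mathcal X,\mathcal Y,\mathcal S$ be finite sets. A *model* $(W,\pi)$ consists of channels $W_s(y|x)$, $s\in\mathcal S$, and a strictly positive distribution $\pi$ on $\mathcal S$. A *state process* is a stationary process $\{S_t\}$ with marginal $\pi$, independent of the input. It defines the channel
$$W^n(y^ns^n|x^n)=P_{S^n}(s^n)\prod_{t=1}^nW_{s_t}(y_t|x_t).\tag{1}$$
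Let $C=\max_P\sum_s\pi_sI(P,W_s)$, which is the capacity of (1) when the state is ergodic. We assume throughout that $C>0$. Put
$$z(P)=\bigl(I(P,W_s)-C\bigr)_{s\in\mathcal S},\qquad \gamma(P)=-\langle\pi,z(P)\rangle\ge0,\qquad \Pi=\{P:\gamma(P)=0\}.$$

Gallager's function of a channel $V$, and the exponent studied in [4], are
$$E_0(\rho,P,V)=-\ln\sum_y\Bigl(\sum_xP(x)V(y|x)^{\frac1{1+\rho}}\Bigr)^{1+\rho},$$
$$E^{(n)}(R)=\max_{P_{X^n}}\max_{0\le\rho\le1}\Bigl\{\frac1nE_0(\rho,P_{X^n},W^n)-\rho R\Bigr\}.$$
Let $\epsilon_n(R)$ be the least average error probability of a code for $W^n$ with $\lceil e^{nR}\rceil$ codewords. The reliability function and Gallager's exponent at gap $\delta$ are
$$\mathcal E(\delta)=\liminf_{n\to\infty}-\frac1n\ln\epsilon_n(C-\delta),\qquad \mathcal G(\delta)=\liminf_{n\to\infty}E^{(n)}(C-\delta).$$
The corresponding upper limits are denoted by $\overline{\mathcal E}$ and $\overline{\mathcal G}$. By [1], $\mathcal G\le\mathcal E$.

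Constants in $O$, $\Omega$ and $\Theta$ never depend on $\delta$, $n$ or an input distribution. Statements about these four functions refer to $\delta\downarrow0$. The meaning of "large $n$" may depend on $\delta$.

We apply the Kuhn–Tucker conditions [8, Sec. 4.5] to the memoryless channel $\pi_sW_s(y|x)$ with output $(y,s)$. They show that $Q_s=PW_s$ is the same for all $P\in\Pi$, that the vectors
$$u(x)=\bigl(D(W_s(\cdot|x)\|Q_s)-C\bigr)_{s\in\mathcal S}$$
are finite, and that $\langle\pi,u(x)\rangle\le0$. Moreover, every $P\in\Pi$ is supported on
$$\mathcal X^*=\{x:\langle\pi,u(x)\rangle=0\}.$$
For a real vector $\eta$ on $\mathcal X$, write $u(\eta)=\sum_x\eta(x)u(x)$. Then
$$z_s(P)=u_s(P)-D(PW_s\|Q_s),\qquad \gamma(P)=|\langle\pi,u(P)\rangle|+\sum_s\pi_sD(PW_s\|Q_s),\tag{2}$$
and consequently
$$z(P)=u(P)+O(\gamma(P)),\qquad P(\mathcal X\setminus\mathcal X^*)=O(\gamma(P)).\tag{3}$$
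Let $P^\Pi$ be the point of $\Pi$ nearest to $P$ in Euclidean norm. We have
$$D(PW_s\|Q_s)=O(\|P-P^\Pi\|^2),\qquad \|P-P^\Pi\|^2=O(\gamma(P)).\tag{4}$$
The first estimate follows from $D\le\chi^2$. The second is the quadratic decay of mutual information, which goes back to Strassen. It is proved for $P$ near $\Pi$ in [9, Theorem 1], and it holds elsewhere by compactness.

Finally, let $U=u(\Pi)$, a compact convex subset of $\pi^\perp$, and let
$$d=\dim\operatorname{span}U,\qquad d^*=\dim\operatorname{span}\{u(x):x\in\mathcal X^*\}.$$
Thus $d\le d^*\le|\mathcal S|-1$. The *loss index* of the model is
$$\kappa=\begin{cases}0,&0\in U\text{ or }d^*=1,\\[2pt] \frac12,&0\notin U\text{ and }d=1<d^*,\\[2pt] 1,&0\notin U\text{ and }d\ge2.\end{cases}$$

## III. Main Results

We need two lemmas. The first is a version of Gallager's quadratic estimate [8, Problem 5.23].

**Lemma 1.** *Let $\imath$ be the information density of a finite channel $V$ with input $P$. Then $E_0(\rho,P,V)\le\rho I(P,V)$ for $\rho\ge0$, and*
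$$e^{-E_0(\rho,P,V)}\le\mathbb E\,e^{-\rho\imath}\le e^{-\rho I(P,V)+K_0\rho^2}\qquad(0\le\rho\le\tfrac12),$$
*where $K_0$ depends only on the number $k$ of input letters.*

*Proof.* We have $e^{-E_0}=\mathbb E\bigl[(\mathbb E[e^{-\rho\imath/(1+\rho)}\mid Y])^{1+\rho}\bigr]$. By Jensen's inequality, this lies between $e^{-\rho I(P,V)}$ and $\mathbb E e^{-\rho\imath}$. Since $\Pr\{|\imath|>t\}\le(k+1)e^{-t}$, the moment $\mathbb E[\imath^2e^{|\imath|/2}]$ is bounded in terms of $k$. The last inequality now follows from $e^{-w}\le1-w+w^2e^{|w|}$. ∎

The second lemma nearly fills an interval with weighted translates of arbitrary profiles, and puts little weight on the short ones. It is in the spirit of a Whitney decomposition.

**Lemma 2.** *Let $n=n_0\ge n_1\ge\dots\ge n_m\ge1$ be integers, and let $f_k$ be a probability vector on $\{1,\dots,n_k\}$ for $1\le k\le m$. There are nonnegative functions $\phi_k$ on $\mathbb Z$, supported in $\{0,\dots,n-n_k\}$, such that*
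$$r=1_{[1,n]}-\sum_{k=1}^m\phi_k*f_k\ge0,\qquad \|\phi_k\|_1\le2^{k-1}n_{k-1},\qquad \|r\|_1\le2^mn_m.$$

*Proof.* Start from $r_0=1_{[1,n]}$ and define
$$\phi_k(j)=\min_{1\le i\le n_k}r_{k-1}(j+i),\qquad r_k=r_{k-1}-\phi_k*f_k.$$
Since $\phi_k(t-i)\le r_{k-1}(t)$ for $1\le i\le n_k$, we have $0\le r_k\le r_{k-1}$. This also gives the claim about supports.

For a nonnegative function $g$ of finite support, the total variation $\mathrm{TV}(g)=\sum_t|g(t+1)-g(t)|$ is twice the integral over $h>0$ of the number of maximal intervals in $\{g>h\}$. A sliding minimum only shortens, shifts or deletes these intervals, so it does not increase $\mathrm{TV}$. Neither does convolution with $f_k$. Hence $\mathrm{TV}(r_k)\le2\,\mathrm{TV}(r_{k-1})$, and $\mathrm{TV}(r_{k-1})\le2^k$. It follows that
$$\|r_k\|_1=\sum_j\bigl(r_{k-1}(j+1)-\phi_k(j)\bigr)\le n_k\mathrm{TV}(r_{k-1})\le2^kn_k.$$
Finally, $\|\phi_k\|_1\le\|r_{k-1}\|_1$ and $r=r_m$. ∎

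The estimate in [4] allows all information to be lost on the exceptional event. To improve it, we use good codes at lower rates to show that large losses are much rarer than small ones.

**Theorem 1.** *Let $(W,\pi)$ be a model with loss index $\kappa$, and let $\beta\ge2$. For every state process,*
$$\mathcal E(\delta)=\Omega(\delta^\beta)\quad\Longrightarrow\quad\mathcal G(\delta)=\Omega(\delta^{\beta+\kappa}).$$

*Proof.* Choose $c>0$ and $0<\delta_*<\min\{C,1\}$ such that, for each $\delta\le\delta_*$, we have $\epsilon_n(C-\delta)\le e^{-3cn\delta^\beta}$ for large $n$. Call a sequence $(P_1,\dots,P_n)$ of input distributions a *schedule*. Its *deficit* is the random variable
$$F=-\frac1n\sum_{t=1}^nz_{S_t}(P_t),$$
which satisfies $|F|\le\ln|\mathcal X|$.

*Step 1: Codes give schedules.* For $\delta\le\delta_*$ and large $n$, there is a schedule with
$$\frac1n\sum_t\gamma(P_t)\le2\delta,\qquad \Pr\{F>2\delta\}\le e^{-2cn\delta^\beta}.\tag{5}$$
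Indeed, take an optimal code of rate $C-\delta$. Let $P_t$ be the law of the $t$-th letter of a uniformly chosen codeword, and let $\epsilon(s^n)$ be the error probability given $S^n=s^n$. Given the states, the channel is memoryless, so Fano's inequality yields
$$(1-\epsilon(S^n))\,n(C-\delta)\le\ln2+n(C-F).$$
Hence $F\le\delta+C\epsilon(S^n)+(\ln2)/n$. Taking expectations gives the first part of (5), and Markov's inequality gives the second.

*Step 2: The schedules can be chosen close to one another.* We show that there are $P^0\in\Pi$ and a constant $K$ with the following property. Let $F^0$ be the deficit of $(P^0,\dots,P^0)$. For $\delta\le\delta_*$ and large $n$, some schedule has a deficit $F_\delta$ satisfying
$$\Pr\{F_\delta>K\delta\}\le e^{-cn\delta^\beta},\qquad |F_\delta-F^0|\le K\delta^{1-\kappa}.\tag{6}$$

If $0\in U$, use the constant schedule with $u(P^0)=0$, whose deficit is zero. If $\kappa=1$, then (6) follows from (5), because deficits are bounded.

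In the remaining cases $0\notin U$ and $d=1$. Choose $P^0\in\Pi$ whose support contains that of every member of $\Pi$, and put $u^0=u(P^0)$. Every point of $U$ is a positive multiple of $u^0$. We claim that every $P$ admits a decomposition
$$z(P)=\lambda(P)u^0+u(\eta(P))+O(\gamma(P)),\qquad \|\eta(P)\|^2=O(\gamma(P)).\tag{7}$$
Here $\lambda(P)\ge\lambda_0$ for a constant $\lambda_0>0$, and $\eta(P)$ has sum zero and is nonnegative outside the support of $P^0$.

For $\kappa=\frac12$, take $\eta(P)=P-P^\Pi$ and $\lambda(P)u^0=u(P^\Pi)$, and use (3) and (4).

For $\kappa=0$, take $\eta=0$. Since $d^*=1$, we can write $\sum_{x\in\mathcal X^*}P(x)u(x)=\lambda'(P)u^0$ with $\lambda'$ linear. Put $\lambda_0=\frac12\min_\Pi\lambda'$ and $\lambda=\max\{\lambda',\lambda_0\}$. The bounded functions $\lambda$ and $\lambda'$ differ only where $\gamma$ is bounded away from zero, so (3) gives (7).

We now combine schedules of many lengths so that the coefficient of $u^0$ becomes constant in time. Let $m$ be the largest integer with $3^m\delta\le\delta_*$. For $1\le k\le m$, Step 1 provides a schedule $(P_{k,i})_i$ with
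$$\text{length }n_k=\lceil9^{-k}n\rceil\quad\text{and gap }\delta_k=3^k\delta.$$
Put $\sigma_k=\sum_i\lambda(P_{k,i})\ge\lambda_0n_k$. Apply Lemma 2 with $f_k(i)=\lambda(P_{k,i})/\sigma_k$, and set $w_{k,j}=\phi_k(j)/\sigma_k$. For large $n$ we have $n_k\le2\cdot9^{-k}n$, and therefore
$$\sum_{k,j}w_{k,j}n_k\delta_k\le\frac{9n\delta}{\lambda_0}\sum_{k\ge1}\Bigl(\frac23\Bigr)^k=O(n\delta),\qquad \|r\|_1\le2n3^{-m}=O(n\delta).\tag{8}$$

For a scalar or vector function $\psi$ of the input distribution, write
$$[\psi]_t=\sum_{k=1}^m\sum_{i=1}^{n_k}w_{k,t-i}\,\psi(P_{k,i}),\qquad1\le t\le n.$$
Then $[\lambda]_t=1-r(t)$, so $[1]_t\le1/\lambda_0$. By (5) and (8), $\sum_t[\gamma]_t=O(n\delta)$. By (7) and the Cauchy–Schwarz inequality, $\|[\eta]_t\|^2=O([\gamma]_t)$.

Define $\tilde P_t=P^0+[\eta]_t$ if this is a probability vector, and $\tilde P_t=P^0$ otherwise. In the second case $\|[\eta]_t\|$ exceeds the least positive entry of $P^0$, so $[\gamma]_t$ is bounded away from zero. We obtain
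$$z(\tilde P_t)\overset{(a)}=u^0+u([\eta]_t)+O([\gamma]_t)\overset{(b)}=[z]_t+O([\gamma]_t+r(t)).\tag{9}$$
Here (a) follows from (2) and (4) in the first case, and from the lower bound on $[\gamma]_t$ in the second. Equality (b) follows from (7).

Let $F_\delta$ be the deficit of $(\tilde P_t)$. Let $F_{k,j}$ be the deficit of the $k$-th schedule on the states $S_{j+1},\dots,S_{j+n_k}$, for $0\le j\le n-n_k$. Summing the $S_t$-coordinates of (9) gives
$$nF_\delta=\sum_{k,j}w_{k,j}n_kF_{k,j}+O(n\delta).$$
Since $\beta\ge2$, we have $n_k\delta_k^\beta\ge n\delta^\beta$. By stationarity and (5), all the inequalities $F_{k,j}\le2\delta_k$ hold outside an event of probability at most $mne^{-2cn\delta^\beta}$. Together with (8), this proves the first part of (6).

If $\kappa=0$, then $F_\delta=F^0$. If $\kappa=\frac12$, then (a) and the concavity of the square root give
$$|F_\delta-F^0|=O\Bigl(\frac1n\sum_t\bigl(\sqrt{[\gamma]_t}+[\gamma]_t\bigr)\Bigr)=O(\sqrt\delta).$$
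This proves the second part of (6).

*Step 3: Choice of $\rho$.* Now put $\delta_i=2^i\delta$ for $0\le i\le m$, where $m$ is the largest integer with $\delta_m\le\delta_*$. Let $A_i$ be the event $\{F_{\delta_i}>K\delta_i\}$. Outside $A_0$ we have $F_\delta\le K\delta$.

On $A_0$, let $i$ be the largest index for which $A_i$ occurs. If $i<m$, then (6) gives
$$F_\delta\le F_{\delta_{i+1}}+2K\delta_{i+1}^{1-\kappa}\le6K\delta_i^{1-\kappa}.$$
If $i=m$, then $F_\delta\le C$ and $\delta_i>\delta_*/2$. In both cases $F_\delta\le K'\delta_i^{1-\kappa}$ for a constant $K'$.

Take $\rho=\min\{c/K',\frac12\}\,\delta^{\beta+\kappa-1}$. Then $\rho\le\delta/2$ and $\rho K'\delta_i^{1-\kappa}\le c\delta_i^\beta$, so
$$\mathbb E\,e^{n\rho F_\delta}\le e^{n\rho K\delta}+\sum_{i=0}^m\Pr(A_i)\,e^{cn\delta_i^\beta}\le e^{n\rho K\delta}+m+1.$$
Let $P_{X^n}=\prod_tP_t$, where $(P_t)$ is the schedule with deficit $F_\delta$. Because the state is part of the output, Lemma 1 gives
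$$e^{-E_0(\rho,P_{X^n},W^n)}=\mathbb E\prod_te^{-E_0(\rho,P_t,W_{S_t})}\le e^{-n\rho C+nK_0\rho^2}\,\mathbb E\,e^{n\rho F_\delta}.$$
Since $m$ does not depend on $n$, we conclude that $\mathcal G((K+K_0+1)\delta)\ge\rho\delta=\Omega(\delta^{\beta+\kappa})$. ∎

For $\kappa=0$, Theorem 1 cannot be improved, since $\mathcal G\le\mathcal E$. The next theorem shows that it cannot be improved for any other model either. We construct states for which every nearly optimal input suffers a large loss on some rare burst, and this burst forces $\rho$ to be small.

**Theorem 2.** *Let $(W,\pi)$ be a model with loss index $\kappa>0$, and let $\beta\ge2$. In each of the following cases there is a mixing, hence ergodic, state process with the stated properties.*

1. *If $\kappa=\frac12$: $\ \mathcal E,\overline{\mathcal E}=\Theta(\delta^\beta)$ and $\mathcal G,\overline{\mathcal G}=\Theta(\delta^{\beta+1/2})$.*
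2. *If $\kappa=1$: $\ \mathcal E=\Theta(\delta^\beta)$ and $\mathcal G=\Theta(\delta^{\beta+1})$.*
3. *If $\kappa=1$: $\ \mathcal E,\overline{\mathcal E}=\Theta(\delta^\beta)$ and $\overline{\mathcal G}=O(\delta^{\beta+1}\ln^2(1/\delta))$.*

*Proof. Step 1: A coordinate on the nearly optimal inputs.* Every linear functional on $\pi^\perp$ has the form $\langle h,\cdot\rangle$ with $\sum_sh_s=0$, since we may subtract a multiple of $\pi$ from $h$. As $0\notin U$, there is a zero-sum vector $b$ whose functional is positive on $U$. By compactness, there are positive constants $\gamma_0,b_0,b_1$ such that
$$b_0\le B(P):=\langle b,z(P)\rangle\le b_1\qquad\text{whenever }\gamma(P)\le\gamma_0.$$
For such $P$ put $\theta(P)=\langle a,z(P)\rangle/B(P)$, where the zero-sum vector $a$ is chosen as follows.

If $\kappa=1$, then $U$ contains two linearly independent points. Let $\langle a,\cdot\rangle$ vanish at one and be positive at the other. On the convex set $\Pi$, the function $\theta$ then takes every value in some interval $[0,\theta_1]$ with $\theta_1>0$.

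If $\kappa=\frac12$, let $\langle a,\cdot\rangle$ vanish on $U$ and be positive at $u(x_0)$ for some $x_0\in\mathcal X^*$. By (3) and (4), there is a constant $K_1$ with
$$\theta(P)\le K_1\sqrt{\gamma(P)}.\tag{10}$$
Fix $P^0\in\Pi$ and consider $P=(1-t)P^0+t1_{x_0}$ for small $t$. This distribution is supported on $\mathcal X^*$, so (2) and (4) give $\gamma(P)=O(t^2)$ and $\theta(P)=\Theta(t)$. Thus every $\vartheta$ in some interval $[0,\theta_1]$ equals $\theta(P)$ for a $P$ with $\gamma(P)=O(\vartheta^2)$.

In both cases, replacing $b$ by $\theta_1b$ makes the interval $[0,1]$. Multiplying $a$ and $b$ by the same small number then ensures $|a_s|+|b_s|\le\pi_s/3$ without changing $\theta$. We adjust $b_0,b_1,K_1$ accordingly.

*Step 2: The state process.* A *pattern* is a quadruple $(\tau,\vartheta,c,\Lambda)$, where $|\tau|\le1$, $\vartheta\in[0,1]$, $c\ge0$ is its *cost*, and $\Lambda$ is a set of positive integers. Its direction is $h=\tau(a-\vartheta b)$. For $\gamma(P)\le\gamma_0$,
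$$\langle h,z(P)\rangle=\tau B(P)\,(\theta(P)-\vartheta).\tag{11}$$
An *epoch* of this pattern and of size $\ell\in\Lambda$ is the following sequence of $\ell^2+3\ell+1$ distributions on $\mathcal S$:
$$\underbrace{\pi+b}_{\text{guard, }\ell\text{ times}},\qquad \underbrace{\pi+h}_{\text{burst, }\ell\text{ times}},\qquad \underbrace{\pi+b}_{\text{guard, }\ell\text{ times}},\qquad \underbrace{\pi-\tfrac{\ell}{\ell^2+1}(2b+h)}_{\text{tail, }\ell^2+1\text{ times}}.$$
These are positive probability vectors whose average is $\pi$. The first $3\ell$ of them form the *core*.

Take a list of patterns $\nu=1,2,\dots$ that begins with the *neutral* pattern $(0,0,0,\mathbb N)$. Concatenate independent epochs, choosing pattern $\nu$ and size $\ell\in\Lambda_\nu$ with probability
$$p(\nu,\ell)\ \propto\ 2^{-\nu}e^{-c_\nu\ell-\sqrt\ell}.$$
The mean epoch length $\mu$ is finite. The pattern, size and position within the epoch form an irreducible Markov chain with stationary probabilities $p(\nu,\ell)/\mu$. The chain is aperiodic because the epoch lengths $5$ and $11$ both occur.

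Run this chain in equilibrium, and let $q_t$ be the distribution it specifies at time $t$. Given the chain, draw the states $S_t\sim q_t$ independently. The resulting process is stationary and mixing, and its marginal is $\pi$.

*Step 3: Achievability.* Let $\delta$ be small, and let $P$ satisfy $\gamma(P)\le\delta$ and $\theta(P)\in[0,1]$. Call $(\nu,\ell)$ *harmful* if $3\ell\ge n$ and $\langle h_\nu,z(P)\rangle<-\delta$. We claim that, for large $n$ and uniformly in $P$,
$$\epsilon_n(C-5\delta)\le\sum_{(\nu,\ell)\text{ harmful}}3\ell\,p(\nu,\ell)+e^{-n\delta^2/(4K_0)}+e^{-n\delta}.\tag{12}$$

The sum in (12) bounds the probability that $[1,n]$ lies in the core of a harmful epoch. Condition on a path of the chain for which this does not happen, and put $g_t=\langle q_t-\pi,z(P)\rangle$. An epoch contained in $[1,n]$ contributes zero to $\sum_{t=1}^ng_t$, and at most two other epochs meet $[1,n]$.

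If such an epoch has size $\ell<(\ln|\mathcal X|)/\delta$, its contribution is bounded in terms of $\delta$. Otherwise we treat its parts separately.

- On the tail, $g_t\ge-(\ln|\mathcal X|)/\ell\ge-\delta$.
- If the core contains $[1,n]$, then $3\ell\ge n$ and the epoch is not harmful. Hence $g_t\ge-\delta$ on the core.
- If the core does not contain $[1,n]$, their intersection is an initial or final segment of the core, possibly empty. If this segment meets the burst, it contains a whole guard. We have $g_t=B(P)$ on a guard and, by (11), $g_t\ge-B(P)$ on the burst. The segment therefore has a nonnegative sum.

It follows that $\sum_{t=1}^ng_t\ge-2n\delta$ for large $n$.

With i.i.d. input $P$, the information density of $W^n$ is $\sum_t\imath_t$, where
$$\imath_t=\ln\frac{W_{S_t}(Y_t|X_t)}{PW_{S_t}(Y_t)}.$$
Under our conditioning the $\imath_t$ are independent. Each is the information density of the channel $q_t(s)W_s(y|x)$, and has mean $C-\gamma(P)+g_t$. The total mean is thus at least $n(C-3\delta)$. Chernoff's bound and Lemma 1 with $\rho=\delta/(2K_0)$ show that $\sum_t\imath_t\le n(C-4\delta)$ has conditional probability at most $e^{-n\delta^2/(4K_0)}$. Now (12) follows from Shannon's threshold bound [10],
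$$\epsilon_n(R)\le\Pr\Bigl\{\sum_t\imath_t\le n(R+\delta)\Bigr\}+e^{-n\delta}.$$

Note that harmful epochs of cost at least $c$ contribute $O(e^{-cn/3})$ to (12), and that neutral epochs are never harmful. Since $\beta\ge2$, the last two terms of (12) have exponent $\Omega(\delta^\beta)$.

*Step 4: Converse for all inputs and codes.* Let $\delta$ be small, $\Delta\ge2\delta$ and $c\ge0$. Suppose that a finite set of patterns contains, for every $P$ with $\gamma(P)<2\delta$, a pattern $\nu$ such that
$$\bigl(c_\nu=0\text{ and }\langle h_\nu,z(P)\rangle\le-2\delta\bigr)\quad\text{or}\quad\bigl(c_\nu\le c\text{ and }\langle h_\nu,z(P)\rangle\le-\Delta\bigr).\tag{13}$$
We claim that, as $n\to\infty$ through sizes allowed by all these patterns,
$$E^{(n)}(C-\delta)\le\frac{c\delta}{\Delta}+o(1),\qquad -\frac1n\ln\epsilon_n(C-\delta)\le c+o(1).\tag{14}$$

Add the neutral pattern to the set, and let $V_\nu(ys|x)=(\pi+h_\nu)_sW_s(y|x)$. Then
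$$I(P,V_\nu)=C-\gamma(P)+\langle h_\nu,z(P)\rangle.$$
Hence every $P$ has either a pattern of cost zero with $I(P,V_\nu)\le C-2\delta$, or a pattern of cost at most $c$ with $I(P,V_\nu)\le C-\Delta$. When $\gamma(P)\ge2\delta$, the neutral pattern is of the first kind.

With probability $p(\nu,n)/\mu$, a burst of pattern $\nu$ occupies exactly $[1,n]$. Therefore, entrywise,
$$W^n\ge e^{-nc_\nu-o(n)}\,V_\nu^{\otimes n}.\tag{15}$$
Any $P_{X^n}$ gives mass at least $(n+1)^{-|\mathcal X|}$ to some type class. Let $P$ be its type and let $P'$ be the conditional input law on it. For each pattern in the set,
$$\begin{aligned}\frac1nE_0(\rho,P_{X^n},W^n)&\overset{(a)}\le c_\nu+\frac1nE_0(\rho,P',V_\nu^{\otimes n})+(1+\rho)\,o(1)\\&\overset{(b)}\le c_\nu+\rho I(P,V_\nu)+(1+\rho)\,o(1).\end{aligned}$$
Here (a) follows from (15) and $P_{X^n}\ge(n+1)^{-|\mathcal X|}P'$. Inequality (b) follows from Lemma 1 and $I(P',V_\nu^{\otimes n})\le nI(P,V_\nu)$. The terms $o(1)$ are uniform in $\rho$ and $P_{X^n}$.

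Subtract $\rho(C-\delta)$. If $P$ has a pattern of the first kind, the result is at most $o(1)$. Otherwise, using both the neutral pattern and the pattern of the second kind, it is at most
$$\min\bigl\{\rho(\delta+o(1)),\ c-\rho(\Delta-\delta-o(1))\bigr\}+o(1)\le\frac{c\delta}\Delta+o(1).$$
This proves the first part of (14).

Similarly, any code of rate $C-\delta$ has a constant-composition subcode containing a fraction at least $(n+1)^{-|\mathcal X|}$ of its words. Choose the pattern $\nu$ of the first or second kind for this composition. By Fano's inequality, the subcode has error probability at least $\delta/C-o(1)$ over $V_\nu^{\otimes n}$. Now (15) proves the second part of (14).

*Step 5: The three lists of patterns.* The lower bounds on $\mathcal G$ will follow from Theorem 1. It remains to prove $\mathcal E=\Omega(\delta^\beta)$ and the upper bounds. We compute $\langle h_\nu,z(P)\rangle$ by (11) throughout.

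*Part 1.* Use the patterns $(1,2^{-j},4^{-j\beta},\mathbb N)$ for $j\ge0$.

By Step 1, we can choose $i$ and $P$ with $\theta(P)=2^{-i}=\Theta(\sqrt\delta)$ and $\gamma(P)\le\delta$. Only the patterns with $j<i$ can be harmful, and their costs exceed $4^{-i\beta}=\Omega(\delta^\beta)$. Thus (12) gives $\mathcal E=\Omega(\delta^\beta)$.

For the converse, choose $j$ with
$$(K_1+1)\sqrt{2\delta}\le2^{-j}<2(K_1+1)\sqrt{2\delta}.$$
By (10), this pattern satisfies (13) with $\Delta=b_0\sqrt{2\delta}$ and $c=4^{-j\beta}=O(\delta^\beta)$. Hence $\overline{\mathcal G}=O(\delta^{\beta+1/2})$ and $\overline{\mathcal E}=O(\delta^\beta)$.

*Part 2.* Let $N_1=1$ and $N_{k+1}=(3N_k)^2$, and partition $\{N_k\}$ into infinite sets $\Lambda^{(1)},\Lambda^{(2)},\dots$. Use the patterns
$$H_j=(1,1,2^{-j\beta},\Lambda^{(j)}),\qquad H_j'=(-2^{-j},0,0,\Lambda^{(j)}),\qquad j\ge1.$$

Given $n$, let $k$ be the least index with $3N_k\ge n$, and let $N_k\in\Lambda^{(j)}$. Epochs of size less than $N_k$ are not harmful. Epochs of size at least $N_{k+1}\ge n^2$ contribute
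$$O\Bigl(\sum_{\ell\ge n^2}\ell e^{-\sqrt\ell}\Bigr)=O(e^{-n/2})$$
to (12). Only $H_j$ and $H_j'$ remain.

If $b_12^{-j}\le\delta$, take $P\in\Pi$ with $\theta(P)=1$. Then neither pattern is harmful. Otherwise take $P\in\Pi$ with $\theta(P)=0$. Then $H_j'$ is not harmful, and $H_j$ costs more than $(\delta/b_1)^\beta$. Thus $\mathcal E=\Omega(\delta^\beta)$.

For the converse, choose $j$ with $4\delta\le b_02^{-j}<8\delta$. If $\theta(P)\ge\frac12$, then $H_j'$ satisfies the first alternative of (13). Otherwise $H_j$ satisfies the second, with $\Delta=b_0/2$ and $c=O(\delta^\beta)$. Applying (14) along $\Lambda^{(j)}$ gives $\mathcal G=O(\delta^{\beta+1})$ and $\mathcal E=O(\delta^\beta)$.

*Part 3.* Use the patterns
$$H_j=(1,\,1/j,\,2^{-j\beta},\,\mathbb N),\qquad H_j'=(-j(j-1)2^{-j},\,1/j,\,0,\,\mathbb N),\qquad j\ge1.$$
These are valid because $j(j-1)2^{-j}\le\frac34$.

Let $i$ be the least positive integer with $2b_12^{-i}\le\delta$, and take $P\in\Pi$ with $\theta(P)=1/i$. For $H_j'$, the quantity (11) is nonnegative when $j\le i$. When $j=i+k$ with $k\ge1$, it equals
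$$-B(P)\,2^{-j}\,\frac{k(j-1)}{i}\ \ge\ -b_12^{-i}k^22^{-k}\ \ge\ -\delta.$$
So only the patterns $H_j$ with $j<i$ can be harmful, and they cost $\Omega(\delta^\beta)$. Thus $\mathcal E=\Omega(\delta^\beta)$.

For the converse, choose $j\ge3$ with $2\delta\le b_02^{-j}<4\delta$. If $\theta(P)\ge1/(j-1)$, then $H_j'$ satisfies the first alternative of (13). Otherwise $H_{j-2}$ satisfies the second, with $\Delta=b_0/j^2$ and $c=O(\delta^\beta)$. Since $j=O(\ln(1/\delta))$, the bounds (14) complete the proof. ∎

All three values of the index occur on small alphabets.

**Corollary 1.** *The following statements hold for channels of the form (1).*

1. *Suppose that $|\mathcal S|\le2$, or that one input distribution of full support achieves the capacity of every $W_s$. Then, for every state process, $\mathcal E=\Theta(\delta^2)$ implies $\mathcal G=\Theta(\delta^2)$.*
2. *There is a channel with $|\mathcal X|=|\mathcal Y|=2$, $|\mathcal S|=3$ and an ergodic state such that $\mathcal E,\overline{\mathcal E}=\Theta(\delta^2)$ and $\mathcal G,\overline{\mathcal G}=\Theta(\delta^{5/2})$.*
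3. *There is a channel with $|\mathcal X|=4$, $|\mathcal Y|=2$, $|\mathcal S|=3$ and an ergodic state such that $\mathcal E=\Theta(\delta^2)$ and $\mathcal G=\Theta(\delta^3)$.*

*Proof.* Under the first hypothesis of part 1, $\dim\pi^\perp\le1$. Under the second, $u(x)$ does not depend on $x$. In both cases $d^*\le1$, so $\kappa=0$ and Theorem 1 applies.

For part 2, take three equiprobable states. The first gives the Z-channel that preserves $0$ and turns $1$ into a fair coin. The second gives its mirror image, and the third gives the noiseless channel. By symmetry and strict concavity, $\Pi$ consists of the uniform distribution. With $l=\ln\frac43$,
$$u(0)=(l,\tfrac l2,\ln2)-(C,C,C),\qquad u(1)=(\tfrac l2,l,\ln2)-(C,C,C).$$
Their mean is a nonzero multiple of $(-1,-1,2)$, and their difference is a nonzero multiple of $(1,-1,0)$. Hence $\kappa=\frac12$, and Theorem 2 applies.

For part 3, let an input consist of a bit and a choice of one of two bands. In the three equiprobable states, the first band, the second band or neither is jammed. The output is the bit if the chosen band is clear, and a fair coin otherwise. Here $C=\frac23\ln2$, and $U$ is the segment joining $\frac{\ln2}3(-2,1,1)$ to $\frac{\ln2}3(1,-2,1)$. Hence $\kappa=1$, and Theorem 2 applies. ∎

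**Remark 1.** For the channel in part 2 of Theorem 2, the proof exhibits inputs whose information spectrum has tail exponent $\Omega(\delta^\beta)$ at $C-4\delta$. Theorem 1 of [4] converts this into $\mathcal G=\Omega(\delta^{\beta+1})$, and no choice of input and $\rho$ gives a better order. The estimate of Yang and Qiu is therefore optimal in order, even among finite-alphabet ergodic channels without intersymbol interference.

**Remark 2.** Step 4 of the proof of Theorem 2 does not use $\rho\le1$. Its bounds therefore also hold for the sphere-packing expression, obtained by taking the supremum over all $\rho\ge0$ in $E^{(n)}$. For the channels in parts 1 and 3, this expression is asymptotically smaller than the reliability function at every rate sufficiently close to $C$, and their ratio tends to zero with $\delta$. Thus the sphere-packing bound of [2], in this $n$-letter form, does not extend to channels with a stationary ergodic state.

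## IV. Conclusions and Discussions

For the channels (1) with a reliability function of order $\delta^\beta$, $\beta\ge2$, the worst-case loss of Gallager's method is a factor of order $\delta^\kappa$. The examples show where the loss comes from. The error probability is charged only for the probability of a burst, while Gallager's function is also charged $\rho$ times the information that the burst destroys. In the worst case, every nearly optimal input loses at least order $\delta^{1-\kappa}$ on a burst of exponent $O(\delta^\beta)$. The intermediate value $\kappa=\frac12$ arises because a rate loss of order $\delta$ allows the input distribution to move by order $\sqrt\delta$.

Several questions remain open. We have determined orders but not constants, and we have not treated $\beta<2$. For $\kappa=1$, we do not know whether some logarithmic factor is necessary if the loss is to occur at all large block lengths. Finally, the index relies on the single-letter capacity formula, so a different description will be needed when the receiver does not know the state.

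## References

[1] R. G. Gallager, "A simple derivation of the coding theorem and some applications," *IEEE Trans. Inform. Theory*, vol. 11, no. 1, 1965.

[2] C. E. Shannon, R. G. Gallager, and E. R. Berlekamp, "Lower bounds to error probability for coding on discrete memoryless channels. I," *Information and Control*, vol. 10, 1967.

[3] Y. Altuğ and A. B. Wagner, "Moderate deviations in channel coding," *IEEE Trans. Inform. Theory*, vol. 60, no. 8, 2014.

[4] S. Yang and P. Qiu, "Some extensions of Gallager's method to general sources and channels," arXiv preprint, Feb. 2005.

[5] M. Tomamichel and V. Y. F. Tan, "Second-order coding rates for channels with state," arXiv:1305.6789.

[6] C. Wu, Y. Li, L. Xu, and G. Han, "Rényi entropy rate of stationary ergodic processes," arXiv:2207.07554.

[7] A. Tauste Campo, G. Vazquez-Vilar, A. Guillén i Fàbregas, T. Koch, and A. Martinez, "A derivation of the source-channel error exponent using non-identical product distributions," arXiv:1303.6249.

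[8] R. G. Gallager, *Information Theory and Reliable Communication*. New York: Wiley, 1968.

[9] M. X. Cao and M. Tomamichel, "Comments on 'Channel coding rate in the finite blocklength regime': On the quadratic decaying property of the information rate function," arXiv:2208.12945.

[10] C. E. Shannon, "Certain results in coding theory for noisy channels," *Information and Control*, vol. 1, 1957.
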